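# A Short Proof of Ultra-Fast Deterministic Approximate Near Neighbor Search

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent paper [UF] shows that $n$ points in $\mathbb{R}^d$ can be stored in polynomial space so that a deterministic algorithm finds a $(1+\eta)$-approximate nearest neighbor of every query in time $d\cdot\mathrm{poly}(\log n,\eta^{-1})$. Its proof uses a fast linear map with a guarantee for all vectors at once, a bound on sign patterns of polynomials, and uniform convergence for families of bounded VC dimension. We prove the same theorem without these tools. Apart from the classical per-query data structure of [IM98], which [UF] also uses, we need only the inequalities of Markov and Hoeffding. The main observation is that the linear map has to spread out only the database. Spikes in the query are harmless, because they shift all sampled squared distances by nearly the same amount.

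## 1 Introduction

The *approximate nearest neighbor* problem (ANN) asks us to preprocess a set $X$ of $n$ points in $\mathbb{R}^d$ so that, given a query $q$, we can quickly find a point of $X$ whose Euclidean distance from $q$ is at most $1+\eta$ times the smallest possible. We consider data structures that have polynomial size for fixed $\eta$ and query time polylogarithmic in $n$. Three results set the context. In this list, $\widetilde O$ hides factors polynomial in $\log n$ and $\eta^{-1}$.

- **[IM98]:** Queries take time $\widetilde O(d)$. A query fixed before the preprocessing is answered correctly with high probability.
- **[KOR98]:** Queries take time $\widetilde O(d^2)$. One data structure serves all queries, but the query algorithm is randomized and may err.
- **[UF]:** Queries take time $\widetilde O(d)$ and are deterministic. With probability $0.9$ over the preprocessing, all queries are answered correctly.

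The proof in [UF] starts from the map of Feng and Indyk [FI26], which spreads *every* vector of $\mathbb{R}^d$ almost evenly over short blocks. It builds [IM98] data structures on samples of these blocks and selects among their answers using medians of medians. To handle all queries at once, it bounds the VC dimension of two set systems by counting sign patterns of quadratic polynomials, and applies the uniform convergence theorem to each. We ask how much of this machinery the theorem requires.

### 1.1 Our results

We give an elementary proof of the main theorem of [UF].

**Theorem 1.1.** *Let $n\ge2$, $d\ge1$ and $\eta\in(0,1/2)$. There is a randomized algorithm that turns any set $X\subset\mathbb{R}^d$ of $n$ points into a data structure with a deterministic function $\mathrm{Query}:\mathbb{R}^d\to X$ such that, with probability at least $0.9$,*

$$\forall q\in\mathbb{R}^d:\qquad \|q-\mathrm{Query}(q)\|_2\le(1+\eta)\min_{x\in X}\|q-x\|_2 .$$

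*The space is $\mathrm{poly}(n,d)$ for fixed $\eta$, and the worst-case query time is $d\cdot\mathrm{poly}(\log(nd),\eta^{-1})$.*

For $d\le n$, which includes the whole range treated in [UF], the query time is $d\cdot\mathrm{poly}(\log n,\eta^{-1})$. We assume nothing about the aspect ratio of $X$, and distances may be equal or zero.

### 1.2 Our techniques

We keep the outline of [UF]: apply one fast linear map, query about $d\log n$ low-dimensional [IM98] data structures built on samples of its output, and eliminate the candidates in rounds. The three steps below replace the analysis of [UF].

**Point-wise correctness.** Our map is a single randomized Hadamard rotation [AC09]. We ask only that it flatten the $\binom n2$ differences of database points, which follows from a union bound. A query $q$ may still differ enormously from its nearest neighbor in a few coordinates, so a small sample of coordinates need not preserve any distance from $q$. However, in such a coordinate the nearby database points almost agree with each other, and they all pay almost the same penalty. The sample therefore preserves squared distances *up to a common additive shift* (Lemma 2.5). This suffices both to find a candidate and to compare two candidates, and it removes the need for [FI26].

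**Selecting a candidate.** The $t$ candidates play a knockout tournament, in which a match in round $h$ is decided by the votes of $5\cdot2^h$ samples. All rounds cost the same, and each round roughly squares the failure probability. A fixed query thus fails with probability below $2^{-t}$ (Lemma 2.6).

**From point-wise to for-all.** We round each coordinate of the query to a list of polynomially many numbers, built from the coordinates and pairwise distances of $X$ (Lemma 2.7). Only $2^{\widetilde O(d)}$ rounded queries exist, so a union bound replaces both VC-dimension arguments.

**Origins of the ideas.** The closest precedent for Lemma 2.5 is the work of Herold, Nanongkai, Spoerhase, Varma and Wu [HNS+25]. They also set aside coordinates in which the query is too distant to distinguish between database points, and control the sampled distance to the nearest neighbor by Markov's inequality. They sample the original coordinates and read $\widetilde O(n)$ of them. Coordinate sampling after a random rotation is used for nearest neighbors in [BBKT18]. Our tournament and its failure bound are those of Leucci and Liu [LL18, Section 5], adapted to approximate comparisons; Kleinberg [Kle97] had already used a tournament for ANN. The plan of amplifying without slowdown and then taking a union bound over representative inputs is due to Grossman and Moshkovitz [GM16]. Data-dependent discretizations of ANN queries appear in [CN21, AHKO26], and Lemma 2.7 is a coordinate-wise variant that handles all distance scales together.

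## 2 Our Data Structure

**Notations.** We work in the real RAM model. Padding with zeros, we assume that $d$ is a power of two. We assume $\eta\le1/100$ and prove the approximation factor $1+60\eta$; Theorem 1.1 follows by running the construction with $\eta/60$.

For $v\in\mathbb{R}^k$ we use the *normalized* norm
$$\|v\|^2:=\frac1k\sum_{j=1}^k v_j^2 ,$$
which does not affect approximation factors. Let $r_q:=\min_{x\in X}\|q-x\|$. A point $p\in X$ is *$c$-approximate for $q$* if $\|q-p\|\le c\,r_q$.

A *sample* is a sequence $S$ of $m$ independent uniform indices from $[d]=\{1,\dots,d\}$. For $v\in\mathbb{R}^d$, the vector $v_S\in\mathbb{R}^m$ lists the sampled coordinates, so that $\mathbb{E}\|v_S\|^2=\|v\|^2$.

We use Hoeffding's inequality [Hoe63] in the following form. If $Z$ is a sum of independent variables that lie in intervals of lengths $\ell_i$, then for $s>0$ each of the events $Z\ge\mathbb{E}Z+s$ and $Z\le\mathbb{E}Z-s$ has probability at most $\exp(-2s^2/\sum_i\ell_i^2)$.

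### 2.1 Construction

We begin with the standard flattening lemma. Let $L:=\sqrt{2\ln(20n^2d)}$, and call $X$ *flat* if
$$|x_j-y_j|\le L\|x-y\|\qquad\text{for all }x,y\in X\text{ and }j\in[d].$$

**Lemma 2.1** ([AC09]). *Let $U$ be the orthogonal $d\times d$ Walsh–Hadamard matrix with its columns multiplied by independent uniform signs. Then $UX$ is flat with probability at least $0.95$.*

*Proof.* For $v\ne0$, the coordinate $(Uv)_j$ is a sum of independent mean-zero terms $\pm v_i/\sqrt d$. By Hoeffding's inequality, $|(Uv)_j|>L\|v\|$ has probability at most $2e^{-L^2/2}=1/(10n^2d)$. Take a union bound over the $d$ coordinates and the $\binom n2$ differences $v=x-y$. □

The only data structure we import is the classical one. It concerns a single fixed query, and any polynomial dependence on the dimension will do.

**Theorem 2.2** ([IM98]; see also [HIM12]). *Given at most $n$ points in $\mathbb{R}^m$ and $\eta\in(0,1/2)$, a randomized algorithm builds a data structure of size $\mathrm{poly}(m)\cdot n^{\mathrm{poly}(1/\eta)}$ whose query algorithm is deterministic and returns one of the points in time $\mathrm{poly}(m,\log n,\eta^{-1})$. For each fixed query, the answer is a $(1+\eta)$-approximate nearest neighbor with probability at least $0.9$ over the construction.*

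From now on $X$ denotes the rotated database. Query coordinates will be rounded to the set
$$V:=\Big\{x_j+k\eta\|y-z\|\ :\ x,y,z\in X,\ j\in[d],\ k\in\mathbb{Z},\ |k|\le\sqrt d/\eta^2\Big\},$$
which has at most $3n^3d^{3/2}/\eta^2$ elements. Let $t=2^H$ be the least power of two with $t\ge d\log_2|V|+4$, and set
$$\varepsilon:=\frac{\eta}{H+1},\qquad \tau:=\frac{168L}{\varepsilon},\qquad m:=\left\lceil\frac{32\tau^4\ln(40n)}{\varepsilon^2}\right\rceil .$$

---

**Algorithm 1** For-all ANN by a tournament. All random choices are independent.

**Preprocess**$(X)$

1. Sample $U$ as in Lemma 2.1 and replace $X$ by $UX$. Store $X$ and the sorted list $V$.
2. Create a complete binary tree of height $H$. Its $t$ leaves have height $0$.
3. At each leaf, draw a sample $S$ and build the data structure of Theorem 2.2 on $\{x_S:x\in X\}$. Label each projected point with one of its preimages in $X$.
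4. At each node of height $h\ge1$, draw and store $5\cdot2^h$ samples.

**Winner**$(\nu,q)$

5. If the node $\nu$ is a leaf with sample $S$, query its data structure with $q_S$ and return the label of the answer.
6. Otherwise, recursively compute the winners $a$ and $b$ of the two children of $\nu$.
7. Each sample $S$ stored at $\nu$ votes for $a$ if $\|(q-a)_S\|\le\|(q-b)_S\|$, and for $b$ otherwise. Return $a$ if it has at least half of the votes, and $b$ otherwise.

**Query**$(q)$

8. Compute $Uq$ and round each coordinate to a closest element of $V$, obtaining $\hat q\in V^d$.
9. Return the input point whose rotation is $\mathrm{Winner}(\mathrm{root},\hat q)$.

---

### 2.2 Correctness of Algorithm 1

Until Corollary 2.8, we fix a rotation for which $X$ is flat and work in the rotated coordinates.

**Definition 2.3.** *A sample $S$ is* good *for $q\in\mathbb{R}^d$ if there is a real number $\Delta\le20r_q^2$, possibly negative, such that*
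$$\forall x\in X:\qquad(1-\varepsilon)\|q-x\|^2+\Delta\ \le\ \|(q-x)_S\|^2\ \le\ (1+\varepsilon)\|q-x\|^2+\Delta .$$

This one condition serves both the votes on Line 7 and the searches on Line 5.

**Claim 2.4.** *Let $S$ be good for $q$, and let $p,p'\in X$.*

*(a) If $\|(q-p)_S\|\le\|(q-p')_S\|$, then $\|q-p\|\le(1+2\varepsilon)\|q-p'\|$.*

*(b) If $\|(q-p)_S\|\le(1+\eta)\min_{x\in X}\|(q-x)_S\|$, then $\|q-p\|\le(1+32\eta)(1+2\varepsilon)\,r_q$.*

*Proof.* Since $\varepsilon\le1/2$, we have $\frac{1+\varepsilon}{1-\varepsilon}\le(1+2\varepsilon)^2$. In (a) the shift cancels, leaving $(1-\varepsilon)\|q-p\|^2\le(1+\varepsilon)\|q-p'\|^2$. In (b), comparing $p$ with a nearest neighbor of $q$ and using $(1+\eta)^2\le1+3\eta$ gives
$$(1-\varepsilon)\|q-p\|^2\le(1+3\eta)\big((1+\varepsilon)r_q^2+\Delta\big)-\Delta\le(1+63\eta)(1+\varepsilon)r_q^2 .$$
Taking square roots proves both parts. □

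The next lemma is the main step. It assumes nothing about the query, which may depend on the rotation.

**Lemma 2.5.** *For every fixed $q\in\mathbb{R}^d$, a sample $S$ is good for $q$ with probability at least $0.9$.*

*Proof.* Translate $X$ and $q$ so that a nearest neighbor of $q$ is the origin, and write $r:=r_q=\|q\|$. Split $q=u+w$, where $u$ keeps the coordinates with $|q_j|\le\tau r$ and $w$ keeps the others. Define
$$\Delta:=\|w_S\|^2-\|w\|^2 .$$
Since $\mathbb{E}\|w_S\|^2=\|w\|^2\le r^2$, Markov's inequality shows that with probability at least $0.95$,
$$\|w_S\|^2\le20r^2 . \tag{1}$$
In that case $\Delta\le20r^2$.

Fix $x\in X$ and let $R:=\|q-x\|\ge r$. Then $\|x\|\le2R$, so flatness gives $|x_j|\le2LR$ for all $j$. Since $u_jw_j=0$,
$$(q_j-x_j)^2=(u_j-x_j)^2+w_j^2-2w_jx_j . \tag{2}$$
For each of the three terms on the right, we compare its average over $S$ with its average over $[d]$.

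- The first term lies in $[0,4\tau^2R^2]$, because $|u_j-x_j|\le\tau r+2LR\le2\tau R$. By Hoeffding's inequality, its two averages differ by more than $\varepsilon R^2/2$ with probability at most $2\exp\big(-m\varepsilon^2/(32\tau^4)\big)\le1/(20n)$.

- For the second term, the difference of the averages is exactly $\Delta$, which does not depend on $x$.

- The third term vanishes if $r=0$. Otherwise, every nonzero $w_j$ has $|w_j|>\tau r$, so $|2w_jx_j|\le\frac{4LR}{\tau r}\,w_j^2$. Under (1), its two averages therefore differ by at most
$$\frac{4LR}{\tau r}\big(\|w_S\|^2+\|w\|^2\big)\le\frac{84LRr}{\tau}\le\frac{\varepsilon R^2}{2}.$$

With probability at least $0.9$, both (1) and the estimate for the first term hold for all $n$ points $x$. Then (2) gives $\big|\|(q-x)_S\|^2-\|q-x\|^2-\Delta\big|\le\varepsilon\|q-x\|^2$ for all $x\in X$. □

We now show that the tournament makes the failure probability exponentially small in the number of leaves. Let $c_h:=(1+32\eta)(1+2\varepsilon)^{h+1}$.

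**Lemma 2.6.** *Fix $q\in\mathbb{R}^d$ and a node $\nu$ of height $h$. The probability that $\mathrm{Winner}(\nu,q)$ is not $c_h$-approximate for $q$ is at most $\frac12\cdot2^{-2^h}$.*

*Proof.* We use induction on $h$. At a leaf, the sample fails to be good with probability at most $0.1$. Conditioned on the sample, the data structure errs on $q_S$ with probability at most $0.1$. By Claim 2.4(b), the leaf fails with probability at most $0.2\le1/4$.

Let $h\ge1$, and let $a,b$ be the winners of the children. Suppose that

1. at least one of $a,b$ is $c_{h-1}$-approximate for $q$, and
2. more than half of the samples at $\nu$ are good for $q$.

The point returned at $\nu$ has at least half of the votes, so some good sample voted for it. By Claim 2.4(a), its distance from $q$ is at most $(1+2\varepsilon)\min\{\|q-a\|,\|q-b\|\}$. Hence it is $c_h$-approximate.

The two subtrees are independent, so condition 1 fails with probability at most $\big(\frac12\cdot2^{-2^{h-1}}\big)^2=\frac14\cdot2^{-2^h}$. By Lemma 2.5 and Hoeffding's inequality, condition 2 fails with probability at most
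$$\exp\big(-2\cdot(0.4)^2\cdot5\cdot2^h\big)\le4^{-2^h}\le\tfrac14\cdot2^{-2^h}.$$
Adding the two bounds completes the induction. □

It remains to see that answering the queries in $V^d$ is enough.

**Lemma 2.7.** *Let $q\in\mathbb{R}^d$, and obtain $\hat q$ by rounding each coordinate of $q$ to a closest element of $V$. If $1\le c\le2$ and $p\in X$ is $c$-approximate for $\hat q$, then $p$ is $(c+18\eta)$-approximate for $q$.*

*Proof.* Let $x$ be a nearest neighbor of $q$. Write $r:=\|q-x\|$, $\rho:=\|q-\hat q\|$ and $s:=\|p-x\|$. By the triangle inequality,
$$\|q-p\|\le\rho+c\|\hat q-x\|\le cr+3\rho . \tag{3}$$
Since $x\in V^d$, we have $\rho\le r$. Thus $\|q-p\|\le5r$ and $s\le6r$.

If $s\le\eta r$, then $\|q-p\|\le(1+\eta)r$ and we are done. Otherwise, for every $j$,
$$|q_j-x_j|\le\sqrt d\,r\le\frac{\sqrt d}{\eta^2}\cdot\eta s .$$
So $q_j$ is within $\eta s$ of $x_j+k\eta s$ for some integer $k$ with $|k|\le\sqrt d/\eta^2$. This number lies in $V$, because $s$ is a distance between two points of $X$. Hence $\rho\le\eta s\le6\eta r$, and (3) gives the result. □

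**Corollary 2.8.** *With probability at least $0.9$ over the preprocessing, Algorithm 1 returns a $(1+60\eta)$-approximate nearest neighbor for every query in $\mathbb{R}^d$.*

*Proof.* The rotated database is flat except with probability $1/20$. Fix such a rotation; this also fixes $V$. By Lemma 2.6 and a union bound, the winner at the root is $c_H$-approximate for every $\hat q\in V^d$, except with probability
$$|V|^d\cdot\tfrac12\cdot2^{-t}\le\tfrac1{32}.$$
The total failure probability is at most $\frac1{20}+\frac1{32}<0.1$. Since $\varepsilon(H+1)=\eta\le1/100$, we have $c_H\le e^{34\eta}\le1+42\eta\le2$. Lemma 2.7 now gives the factor $1+60\eta$ for every rotated query, and $U$ preserves distances. □

### 2.3 Space and query time

*Proof of Theorem 1.1.* Correctness is Corollary 2.8, and the query procedure uses no randomness. By the choice of parameters, $t=O(d\log(nd/\eta))$, and both $H$ and $m$ are at most $\mathrm{poly}(\log(nd),\eta^{-1})$.

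We store the points, the signs defining $U$, the list $V$, $O(tH)$ samples, and $t$ data structures from Theorem 2.2. For fixed $\eta$ this takes $\mathrm{poly}(n,d)$ space.

Line 8 takes time $O(d\log d+d\log|V|)$, using the fast Walsh–Hadamard transform and binary search. The leaves take time $t\cdot\mathrm{poly}(m,\log n,\eta^{-1})$ in total. At each height $h\ge1$ there are $t/2^h$ nodes, each of which computes $5\cdot2^h$ votes in time $O(m)$ per vote. The internal nodes therefore take time $O(tmH)$ in total. The sum of these bounds is $d\cdot\mathrm{poly}(\log(nd),\eta^{-1})$. □

**AI Disclosure:** This paper, including its proofs, was written by Claude, an AI model.
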